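\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\allowdisplaybreaks

\newcommand{\rme}{\mathrm{e}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\med}{\mathsf{med}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Priors With a Prescribed Conditional Median Under Poisson Noise: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barnes, Dytso, and Poor showed that, under Poisson noise, every increasing function obeying a summability condition is the conditional median of some prior. We give a short and elementary proof of their theorem in full. The truncated moment equations are solved by taking absolute values of an arbitrary nonzero solution, one inequality removes the truncation, and the ratio test shows that the prior is proper. Only the last step uses the summability condition. As a by-product, the range of slopes known to occur for affine conditional medians grows from $(0,1/\rme)$ to $(0,1)$. We also show that no slope greater than one occurs.
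\end{abstract}

\section{Introduction}

When a random variable $X$ with prior $P_X$ is estimated from an observation $Y$, the mean absolute error is minimized by the conditional median
\begin{equation}
\med(X|Y=y)=\min\left\{t: P[X\le t\,|\,Y=y]\ge \tfrac12\right\}. \label{eq:median}
\end{equation}
This paper is about the inverse problem of finding a prior whose conditional median is a given function. Throughout, $X\ge0$ and the noise is Poisson:
\begin{equation}
P_{Y|X}(y|x)=\frac{x^y\rme^{-x}}{y!},\quad y\in\bbN_0=\{0,1,\ldots\}, \label{eq:poisson}
\end{equation}
with $0^0=1$.

Affine estimators have received the most attention. Under $L^2$ loss they characterize the conjugate priors \cite{DY}, which for Poisson noise are the gamma distributions, and the slopes that arise fill the interval $(0,1)$ \cite{DP}. Under $L^1$ loss and Gaussian noise, linearity again forces the conjugate prior \cite{BDLP}. Under Poisson noise, however, a gamma prior has a conditional median that is only approximately affine, and it was asked in \cite{BDLP} whether another prior gives an exactly affine one.

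Barnes, Dytso, and Poor \cite{BDP} answered this question by realizing a large class of increasing functions as conditional medians. Theirs is the only earlier proof that we know of. It turns the problem into an infinite system of moment equations and solves each truncated system by an induction that interpolates between solutions on two different supports. A concentration bound, together with a summability assumption, is then used to extract a subsequence converging in total variation, to check that its limit has mass one, to pass to the limit in the equations, and to normalize the prior.

\subsection{Paper Outline and Contribution}

Our contribution is a simpler proof of the theorem of \cite{BDP}. The choice of support, the moment equations, and the plan of truncating them are taken from that paper. The work is then done in three short steps.
\begin{itemize}
\item A truncated system has more unknowns than equations, and so has a nonzero solution $v$. We show that $|v|$ is a solution too. This replaces the induction.
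\item The truncation is removed by an inequality in finitely many coordinates. Coordinatewise convergence is therefore enough, and neither convergence in total variation nor a growth assumption is needed.
\item The equations bound the ratio of consecutive moments, so the prior is proper by the ratio test.
\end{itemize}
Passing from $v$ to $|v|$ is a standard device of Perron--Frobenius theory \cite[Ch.~8]{HJ}. The new observation is the identity \eqref{eq:identity}, which makes it applicable here.

Section~\ref{sec:main} states the results, and Section~\ref{sec:proof} contains the whole proof of the theorem. Section~\ref{sec:example}, which that proof does not need, treats affine estimators.

\section{Main Results}\label{sec:main}

The following is Theorem~1 of \cite{BDP}.

\begin{theorem}\label{thm:main}
Let $f:\bbN_0\to[0,\infty)$ and $c_0\in\bbN_0\cup\{\infty\}$. Assume that
\begin{itemize}
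\item $f(i-1)<f(i)$ for $1\le i\le c_0$, and $f(i)=f(c_0)$ for $i>c_0$; and
\item for some $\kappa\ge1$,
\begin{equation}
\sum_{i=1}^{c_0}\left(\frac{f(\lfloor i/\kappa\rfloor)}{f(i)}\right)^{i/\kappa}\rme^{f(i)}<\infty. \label{eq:sum}
\end{equation}
\end{itemize}
Then some probability distribution $P_X$ on $\cW=\{f(i):i\in\bbN_0\}$ satisfies
\begin{equation}
\med(X|Y=y)=f(y),\quad y\in\bbN_0. \label{eq:goal}
\end{equation}
\end{theorem}

For $f(y)=ay+b$, the theorem covers $0<a<1/\rme$, and finding all possible slopes was posed as an open problem in \cite{BDP}. The next result decides every positive slope other than $a=1$.

\begin{proposition}\label{prop:affine}
Let $f(y)=ay+b$ with $b\ge0$. If $0<a<1$, then some prior on $\cW$ satisfies \eqref{eq:goal}. If $a>1$, then no prior on $[0,\infty)$ does.
\end{proposition}

\section{Proof}\label{sec:proof}

If $c_0=0$, the point mass at $f(0)$ proves Theorem~\ref{thm:main}, so let $c_0\ge1$. Put $w_i=f(i)$, where from now on $i$ runs over the integers with $0\le i\le c_0$. Thus $0\le w_0<w_1<\cdots$. Condition \eqref{eq:sum} is not assumed until Section~\ref{sec:finish}.

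\subsection{Reduction to a Moment Condition}

For a real vector $p=(p_i)$, write
\begin{equation}
D_y(p)=\sum_{i>y}p_iw_i^y-\sum_{i\le y}p_iw_i^y .
\end{equation}
As in \cite{BDP}, we look for a probability vector with
\begin{equation}
D_y(p)=0,\quad 0\le y<c_0. \label{eq:balance}
\end{equation}

\begin{lemma}\label{lem:reduction}
If a probability vector $p$ satisfies \eqref{eq:balance} and $Z=\sum_ip_i\rme^{w_i}<\infty$, then the prior $P_X(w_i)=p_i\rme^{w_i}/Z$ satisfies \eqref{eq:goal}.
\end{lemma}

\begin{IEEEproof}
The moments $m_y=\sum_ip_iw_i^y$ are at most $y!\,Z$. They are positive, since $D_0(p)=0$ puts half of the mass on $i\ge1$. By \eqref{eq:poisson}, the posterior probability of $w_i$ given $Y=y$ is $p_iw_i^y/m_y$.

Let $k=\min(y,c_0)$, so that $f(y)=w_k$. Then $P[X\le w_k|Y=y]$ equals $\frac12$ if $y<c_0$, and $1$ otherwise. By \eqref{eq:median}, we only need $P[X<w_k|Y=y]<\frac12$, which is trivial for $k=0$. For $k\ge1$, the equation $D_{k-1}(p)=0$ reads
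\begin{equation}
\sum_{i<k}p_iw_i^{k-1}=\sum_{i\ge k}p_iw_i^{k-1}=\frac{m_{k-1}}{2}>0.
\end{equation}
Multiply the $i$th term by $(w_i/w_k)^{y-k+1}$. This factor is less than one for $i<k$ and at least one for $i\ge k$. Hence $\sum_{i<k}p_iw_i^y<\sum_{i\ge k}p_iw_i^y$, as required.
\end{IEEEproof}

The next two subsections show that the moment condition can always be met.

\begin{theorem}\label{thm:moment}
Under the first assumption of Theorem~\ref{thm:main} alone, there is a probability vector $p$ that has finite moments $m_y$ and satisfies \eqref{eq:balance}.
\end{theorem}

\subsection{The Truncated Version of Theorem~\ref{thm:moment}}

\begin{lemma}\label{lem:finite}
For every integer $1\le M\le c_0$, there is a probability vector $p^M$ on $\{0,\ldots,M\}$ with $D_y(p^M)=0$ for $0\le y<M$.
\end{lemma}

\begin{IEEEproof}
These are $M$ homogeneous linear equations in $M+1$ unknowns, so they have a real solution $v\ne0$. Scale it so that $\sum_i|v_i|=1$. We claim that $|v|=(|v_i|)$ is also a solution.

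Comparing coefficients gives, for $u\in\bbR^{M+1}$ and $1\le y<M$,
\begin{multline}
D_y(u)-w_yD_{y-1}(u)\\
=\sum_{i\ne y}w_i^{y-1}|w_i-w_y|\,u_i-2w_y^y\,u_y. \label{eq:identity}
\end{multline}
So each of the linear forms
\[
D_0,\qquad D_y-w_yD_{y-1}\ \ (1\le y<M),\qquad -D_{M-1}
\]
on $\bbR^{M+1}$ has exactly one negative coefficient. Each vanishes at $v$, and is therefore nonnegative at $|v|$ by the triangle inequality. In other words,
\begin{equation}
0\le D_0(|v|)\le\frac{D_1(|v|)}{w_1}\le\cdots\le\frac{D_{M-1}(|v|)}{w_1\cdots w_{M-1}}\le0.
\end{equation}
All of these terms vanish, and we take $p^M=|v|$.
\end{IEEEproof}

For finite $c_0$, the choice $M=c_0$ proves Theorem~\ref{thm:moment}.

\subsection{Extension to the Case $c_0=\infty$}\label{sec:limit}

Extend each $p^M$ by zeros. All coordinates lie in $[0,1]$, so a subsequence converges coordinatewise to some $p\ge0$. For $y<N<M$ and $q=p^M$,
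\begin{align}
0&\le\sum_{i\le y}q_iw_i^y-\sum_{y<i\le N}q_iw_i^y \label{eq:left}\\
&=\sum_{i>N}q_iw_i^y \label{eq:usey}\\
&\le\sum_{i>N}q_iw_i^y\left(\frac{w_i}{w_N}\right)^{N-y}\\
&=\sum_{i\le N}q_iw_i^y\left(\frac{w_i}{w_N}\right)^{N-y}, \label{eq:right}
\end{align}
where \eqref{eq:usey}, and with it the sign in \eqref{eq:left}, comes from $D_y(q)=0$, and \eqref{eq:right} comes from $D_N(q)=0$.\footnote{Bounding a tail through a higher moment equation is also the idea behind \cite[Lemma~3]{BDP}. Here we use the equation of order $N$ and keep the weights $q_i$ in the bound, which is why no growth assumption is needed.}

The expressions in \eqref{eq:left} and \eqref{eq:right} involve only $q_0,\ldots,q_N$. Passing to the limit along the subsequence gives
\[
0\le\sum_{i\le y}p_iw_i^y-\!\!\sum_{y<i\le N}\!\!p_iw_i^y\le\sum_{i\le N}p_iw_i^y\Big(\frac{w_i}{w_N}\Big)^{N-y}.
\]
Now let $N\to\infty$. The first inequality shows that $\sum_ip_iw_i^y<\infty$. The right side then tends to zero by dominated convergence: the factors $(w_i/w_N)^{N-y}$ in it are at most one, and for fixed $i<N$ they are at most $(w_i/w_{i+1})^{N-y}\to0$. Thus $D_y(p)=0$ for all $y$. Finally, $p_0^M=\frac12$ for all $M$, so $p_0=\frac12$, and $D_0(p)=0$ gives $\sum_ip_i=1$. This proves Theorem~\ref{thm:moment}. \hfill$\blacksquare$

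\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:finish}

Take $p$ from Theorem~\ref{thm:moment}. By Lemma~\ref{lem:reduction}, it is enough to show that
\begin{equation}
Z=\sum_ip_i\rme^{w_i}=\sum_{y\ge0}\frac{m_y}{y!} \label{eq:Z}
\end{equation}
is finite. This is clear for finite $c_0$, so let $c_0=\infty$.

Put $s=i/\kappa$. The inequality $\rme^t\ge\rme t$ at $t=f(i)/s$ shows that the $i$th term of \eqref{eq:sum} is at least $(\rme f(\lfloor s\rfloor)/s)^s$. The terms are eventually less than one, so $f(\lfloor s\rfloor)<s/\rme$ for large $i$. Since $\kappa\ge1$, the sequence $\lfloor i/\kappa\rfloor$ skips no positive integer. Hence
\begin{equation}
w_y<\frac{y+1}{\rme}\quad\text{for all large }y. \label{eq:growth}
\end{equation}
On the other hand, for $y\ge1$, the equation $D_y(p)=0$ gives
\begin{equation}
m_y=2\sum_{i\le y}p_iw_i^y\le2w_y\,m_{y-1}.
\end{equation}
The ratio of consecutive terms of the last series in \eqref{eq:Z} is thus at most $2w_y/y$. By \eqref{eq:growth}, its upper limit is at most $2/\rme<1$, and the series converges. \hfill$\blacksquare$

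\section{Example: Affine Estimators}\label{sec:example}

For $f(y)=ay+b$, the ratio test above already handles $0<a<\frac12$. Because Theorem~\ref{thm:moment} places no restriction on growth, a sharper estimate of $Z$ is all that is needed to reach every $a<1$.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:affine}]
Let $0<a<1$ and put $\tau_i=\rme^{-w_i}\sum_{y\ge i}w_i^y/y!$. For large $i$, Chebyshev's inequality for the Poisson law gives $\tau_i\le w_i/(i-w_i)^2\to0$. Fix $n$ such that $\tau_i\le\frac14$ for $i>n$. The vector $q=p^M$ of Lemma~\ref{lem:finite} has $D_y(q)\le0$ for every $y\in\bbN_0$, since it has no mass above $M$. Therefore the finite sum $Z_M=\sum_iq_i\rme^{w_i}$ obeys
\begin{align}
Z_M&=\sum_{y\ge0}\frac1{y!}\sum_iq_iw_i^y\le\sum_{y\ge0}\frac2{y!}\sum_{i\le y}q_iw_i^y\\
&=2\sum_iq_i\rme^{w_i}\tau_i\le2\rme^{w_n}+\frac{Z_M}2.
\end{align}
So $Z_M\le4\rme^{w_n}$ for all $M$. By Fatou's lemma, the limit $p$ of Section~\ref{sec:limit} has $Z\le4\rme^{w_n}$, and Lemma~\ref{lem:reduction} applies.

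Now let $a>1$, and suppose that a prior satisfies \eqref{eq:goal}. Then $X$ is not almost surely zero, and $P[X\ge ay|Y=y]\ge\frac12$ for all $y$. Hence, for every $N$,
\begin{equation}
P[N\le Y\le X/a]\ge\tfrac12P[Y\ge N]>0. \label{eq:lower}
\end{equation}
By Chebyshev's inequality, we can choose $N\ge1$ so that, for all $x\ge aN$,
\begin{equation}
P[Y\le x/a\,|\,X=x]\le\frac{a^2}{(a-1)^2x}\le\frac14.
\end{equation}
For these $x$ we also have $P[Y\ge N|X=x]\ge\frac34$, and so
\[
P[N\le Y\le x/a\,|\,X=x]\le\tfrac13P[Y\ge N\,|\,X=x].
\]
The same inequality holds for $x<aN$, where its left side is zero. Averaging it over $P_X$ contradicts \eqref{eq:lower}.
\end{IEEEproof}

\section{Conclusion}

The moment equations of \cite{BDP} have a probability solution for every strictly increasing nonnegative function. The growth of the function matters only when this solution is tilted into a proper prior, and there the summability condition enters only through the linear bound \eqref{eq:growth}. For affine conditional medians, every slope in $(0,1)$ occurs and no slope above one does. The boundary case $a=1$ is not decided here.

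\end{document}
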